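\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RE}{\mathrm{RE}}

\title{Distributed Agnostic Boosting Is Near-Optimal on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning from data spread over an arbitrary communication network. For every network, we determine the time and the total communication needed to learn classes of VC dimension $d$ to error $O(\opt)+\epsilon$, up to polylogarithmic factors and a constant factor in $\epsilon$. The total communication is $d$ times the size of a Steiner tree joining the center to $1/\epsilon$ random data locations. The time is given by an explicit flow problem. Both are attained by boosting a centralized weak learner. The matching lower bounds use one concept class for all networks. They hold without noise, and against randomized, improper and computationally unbounded protocols. The time bound can be polynomially larger than any bound obtained by dividing the nodes between two players.
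\end{abstract}

\section{Introduction}
Training data is often collected at many sites, and moving it can cost more than processing it. The distributed PAC model \cite{BBFM,DPSV} isolates this cost. Each of $k$ entities samples from its own distribution, these distributions may be unrelated, and a center must find a good classifier for their mixture.

There are two standard methods for a class of VC dimension $d$. The first ships $\tilde O(d/\epsilon)$ random examples to the center. This gives error $O(\opt)+\epsilon$, where $\opt$ is the least error in the class. The second is distributed boosting, in which the center receives only $\tilde O(d)$ examples but sends its weak hypotheses to every entity. It was introduced for noise-free data \cite{BBFM,DPSV}, and Chen, Balcan and Chau \cite{CBC} made it agnostic. From a $\beta$-weak agnostic learner they efficiently obtain error $2\,\opt/(1/2-\beta)+\epsilon$. Later work gave lower bounds for two parties \cite{KLMY,BKMS} and a simpler protocol for low noise \cite{FMM}. In particular, error $\opt+\epsilon$ can require $\tilde\Omega(1/\epsilon)$ communication over a single link \cite{KLMY,FMM}, so some multiplicative loss is needed to match the noise-free cost.

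These results assume that every entity has a direct link to the center, and Chen et al.\ ask what happens on general topologies. Either method can be run along a spanning tree. But a network offers many other possibilities: relays can compute, packets can be coded, and entities can learn from their neighbors. The real question is how well \emph{any} protocol can do on a given network. Answers valid for every network are known for set disjointness and element distinctness \cite{CRR,CLLR} and for graph problems such as minimum spanning tree \cite{HWZ}. Recent work treats stochastic optimization under bandwidth constraints \cite{Tyurin} and halfspace learning with costs that depend on distance \cite{Spatial}. We know of no such answer for learning a general concept class, even without noise.

We give one. Our algorithm ships each example only as far as a \emph{hub}, a node to which the center can afford to send a hypothesis. It then boosts among the hubs, using a network code to reach all of them at once.

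The main difficulty is to show that nothing does better. A natural approach divides the nodes into two sides and treats each side as one player. This can be off by a polynomial factor, because it misses an obstacle: many small nodes may jointly receive a hypothesis and still be unable to evaluate it. We build a class of VC dimension at most $d$ that looks truly random to every network of nodes that each see much less than $d$ bits. To learn this class, almost every example must travel to a hub. Our contributions are the following.

\begin{itemize}
\item We characterize by a flow condition the communication patterns that permit learning (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If any protocol learns our class without noise using some pattern, then running that pattern forwards and backwards polylogarithmically many times suffices to learn every class of VC dimension $d$ agnostically. The algorithm is efficient given a weak learner, and has the approximation factor of \cite{CBC}.

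\item We determine the learning time of every undirected network with arbitrary bandwidths and delays (Theorem~\ref{thm:time}). On a hypercube it can be $\tilde\Omega(\min\{d,1/\epsilon\})$, although every division into two players allows polylogarithmic time.

\item We determine the total communication on every network (Theorem~\ref{thm:total}). On a star it is $\tilde\Theta(d\min\{k,1/\epsilon\})$, so the algorithm of \cite{CBC} is near-optimal when $k\le1/\epsilon$. On a square grid it is $\tilde\Theta(d\min\{k,\sqrt{k/\epsilon}\})$, which can be polynomially less than both standard methods.
\end{itemize}

\section{Problem Setup}
We recall the learning problem and then place it on a network.

\subsection{Statistical learning problem}
For a distribution $D$ on $X\times\{0,1\}$, let $\err_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$ and $\err_D(H)=\inf_{h\in H}\err_D(h)$. We identify a sample with its empirical distribution. Throughout, $H$ has VC dimension at most $d\ge1$, and $0<\epsilon\le1/8$ and $0<\delta\le1/3$.

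\begin{definition}[\cite{BLM}]
Let $0\le\beta<1/2$. An algorithm is a \emph{$\beta$-weak agnostic learner} for $H$ if it maps every sample $S$ to a hypothesis $h$ with $\err_S(h)\le\err_S(H)+\beta$.
\end{definition}

Write $\Gamma=1/2-\beta$. As in \cite{CBC}, the weak hypotheses are assumed to be no more complex than $H$: they come from a class of VC dimension at most $d$, and each takes the space of $O(d)$ examples.

We use three standard facts \cite{AB,FS} about a class of VC dimension $d'$. With probability $1-\delta$, a sample of size $O((d'+\log\frac1\delta)/\alpha^2)$ estimates all its errors within $\alpha$. With probability $1-\delta$, a sample $S$ of size $O((d'\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ satisfies $\err_D(f)\le1.1\,\err_S(f)+\epsilon$ for all its members $f$. Majority votes of $T\ge2$ members have VC dimension $O(d'T\log T)$.

\subsection{Extension to networks}
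There are $k\ge2$ nodes, one of which is the center $r$. Node $v$ has a known weight $w_v\ge0$, where $\sum_vw_v=1$, and samples from an unknown distribution $D_v$. The center must output a classifier for $D=\sum_vw_vD_v$. Nodes of weight zero are relays. The model of \cite{CBC} is a star with equal weights on the leaves. As in \cite{CLLR}, the nodes know the network and share random coins.

Nodes exchange \emph{packets} of $b$ bits, and a labeled example fits in one packet. In each statement, $\lambda$ is the base-2 logarithm of the sum of its size parameters. These are $k$, $d$, $1/\epsilon$ and, where relevant, $1/\delta$, $1/\Gamma$, the number of transmissions, and the largest bandwidth and delay. We assume $b\ge C\lambda$ for a large absolute constant $C$. The upper bounds do not otherwise depend on $b$. The lower bounds are strongest for $b=\Theta(\lambda)$.

A protocol \emph{learns $H$ to error $\epsilon$ without noise} if, whenever some $h\in H$ has error zero on every $D_v$, its output has error at most $\epsilon$ with probability at least $2/3$. In lower bounds we let node $v$ know $D_v$ exactly, and we place no restriction on computation or on the output.

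\paragraph{Schedules.} A \emph{transmission} $(u,t,v,t')$, with $0\le t<t'\le t_{\max}$, lets $u$ send at time $t$ a packet that reaches $v$ at time $t'$. The packet may depend on the coins, on the data of $u$, and on everything $u$ has received by time $t$. A \emph{schedule} $\N$ is a finite multiset of transmissions. Its \emph{reverse} $\N^R$ replaces each $(u,t,v,t')$ by $(v,t_{\max}-t',u,t_{\max}-t)$. Schedules are concatenated by running one after the other, and $\N^{[a]}=(\N\N^R)^a$ denotes $a$ \emph{round trips}.

A \emph{route} is a possibly empty sequence of transmissions along which a packet can be forwarded. A \emph{flow} assigns nonnegative amounts to routes. Its \emph{value} is the total amount, and its \emph{congestion} is the largest amount passing through one transmission. Routes are paths in the \emph{timed graph} \cite{ACLY}, which has vertices $(v,t)$, an arc for each transmission, and arcs $(v,t)\to(v,t+1)$ of infinite capacity. So the max-flow min-cut and integrality theorems apply. We often remove congestion by repetition:
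\begin{quote}
$(*)$ A flow of congestion $\kappa$ in a concatenation of $a$ schedules, each $\N$ or $\N^R$, gives a flow of congestion at most $1$ with the same endpoints in $\N^{[a\lceil\kappa\rceil]}$.
\end{quote}
To see this, split the flow into $\lceil\kappa\rceil$ equal parts and send them one after another.

\begin{definition}
A node $u$ is a \emph{$d$-hub} of $\N$ if some flow from $r$ to $u$ has value $d$ and congestion at most $1$. In particular $r$ is a $d$-hub. The schedule is \emph{$(d,\epsilon)$-adequate} if it has a flow of congestion at most $1$ and value at least $(1-\epsilon)d/\epsilon$, in which all routes end at $d$-hubs and an amount of at most $w_vd/\epsilon$ starts at each node $v$.
\end{definition}

Adequacy can be checked with $k$ maximum flow computations.

\medskip\noindent
\textbf{Main goal}. We will show that adequacy is necessary and sufficient for learning, up to a polylogarithmic number of round trips and a constant factor in $\epsilon$. We then determine the optimal time and total communication of each network.

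\section{Agnostic boosting on a network}
\subsection{Agnostic boosting: centralized version}
Following \cite{CBC}, we use Kale's smooth boosting \cite{Kale}. Call a distribution on $n$ examples \emph{$\mu$-smooth} if no example has probability above $1/(\mu n)$. Algorithm~\ref{alg:central} projects onto these distributions lazily, as in \cite{BCS}, so that the weight of an example depends on just one small integer. It also tries several values of $\mu$, since the optimal error is unknown. Its parameters, with large enough hidden constants, are
\[
\gamma=\frac{\Gamma}{10},\qquad T=\Big\lfloor\frac{4\ln(1/\epsilon)}{\gamma^2}\Big\rfloor+1,\qquad s=\Theta\Big(\frac{d+\lambda}{\Gamma^2}\Big),\qquad n=\Theta\Big(\frac{d\lambda^3}{\Gamma^2\epsilon}\Big).
\]

\begin{algorithm}[ht]
\caption{Centralized smooth boosting on a sample $S$ of size $n$}\label{alg:central}
\begin{algorithmic}
\FOR{each $\mu\le1$ in $\{\epsilon,\frac65\epsilon,(\frac65)^2\epsilon,\dots\}$}
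\FOR{$t=1,\dots,T$}
\STATE Let the \emph{score} $c_t(i)$ count the hypotheses among $h^{(1)},\dots,h^{(t-1)}$ that are correct on example $i$.
\STATE Let $P^{(t)}(i)=\min\{1/(\mu n),\,Ze^{-\gamma c_t(i)/2}\}$, with $Z$ chosen to make the sum $1$.
\STATE Run the weak learner on $s$ independent draws from $P^{(t)}$ to get $h^{(t)}$.
\ENDFOR
\STATE Let $f_\mu$ be the majority vote of $h^{(1)},\dots,h^{(T)}$, with ties going to $0$.
\ENDFOR
\STATE \textbf{Output:} the classifier $f_\mu$ with the least error on $S$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:boost}
Let $D=(1-\zeta)D'+\zeta D''$ be a mixture, and let $S$ consist of $n$ independent examples from $D'$. With probability at least $1-\delta/2$, the output $f$ of Algorithm~\ref{alg:central} satisfies $\err_D(f)\le2\,\err_D(H)/\Gamma+3\epsilon+\zeta$.
\end{lemma}

\begin{proof}
The argument follows \cite{CBC}. Except with probability $\delta/4$, every sample of size $s$ estimates within $\Gamma/20$ the errors of all members of $H$ and of all possible weak hypotheses. Suppose $\mu\ge\frac54\err_S(H)/\Gamma$. Smoothness gives $\err_{P^{(t)}}(H)\le\err_S(H)/\mu\le0.8\Gamma$, so
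\[
\err_{P^{(t)}}(h^{(t)})\le0.8\Gamma+\beta+0.1\Gamma=1/2-\gamma .
\]
Let $\ell^{(t)}_i$ indicate that $h^{(t)}$ is correct on example $i$, and let $\RE$ denote relative entropy. By the Lagrange conditions, $P^{(t)}$ minimizes $\langle P,c_t\rangle+\frac2\gamma\RE(P\,\|\,\mathrm{uniform})$ over $\mu$-smooth $P$. The regret bound for follow-the-regularized-leader \cite[Theorem 2.11]{SS} therefore gives, for every $\mu$-smooth $P$,
\[
\sum_t\langle P^{(t)},\ell^{(t)}\rangle\le\sum_t\langle P,\ell^{(t)}\rangle+\frac2\gamma\ln\frac1\mu+\frac{\gamma T}2 .
\]
The left side is at least $(1/2+\gamma)T$. If $f_\mu$ made at least $\mu n$ mistakes, we could take $P$ uniform on them. The sum on the right would then be at most $T/2$, giving $T\le4\ln(1/\mu)/\gamma^2$, a contradiction. Taking the least eligible $\mu$, we get
\[
\err_S(f)\le\max\{\epsilon,\ 1.5\,\err_S(H)/\Gamma\}.
\]
If no $\mu$ is eligible, the right side exceeds $1$ and the bound still holds.

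Except with probability $\delta/4$, the VC bounds give $\err_{D'}(f)\le1.1\,\err_S(f)+\epsilon$ and the Chernoff bound gives $\err_S(H)\le1.1\,\err_{D'}(H)+\Gamma\epsilon$. Hence $\err_{D'}(f)\le2\,\err_{D'}(H)/\Gamma+3\epsilon$. Finally, $\err_D(f)\le(1-\zeta)\err_{D'}(f)+\zeta$ and $(1-\zeta)\err_{D'}(H)\le\err_D(H)$.
\end{proof}

\subsection{Agnostic boosting: network version}
The center may be unable to afford even one separate packet from each hub. We therefore reduce boosting to a single aggregate operation. Let $\F$ be a prime field with $2^{b-1}<|\F|\le2^b$. Then $|\F|>\max\{n,k\}$, a field element fits in a packet, and a packet fits in two field elements. In a \emph{query} to a set $U$ of nodes, the center announces a vector in $\F^d$ to all of $U$. Each node of $U$ chooses a reply in $\F^d$, and the center learns the sum of the replies.

\begin{lemma}\label{lem:queries}
Suppose each example of $S$ is held by one node of $U$, which knows its index. Then the center can run Algorithm~\ref{alg:central} with $O(\lambda^4/\Gamma^4)$ queries to $U$.
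\end{lemma}

\begin{proof}
The center announces each weak hypothesis, so the nodes know the scores of their examples. In each iteration it first learns how many examples have each score. This takes at most $T$ queries and determines $Z$. To draw from $P^{(t)}$, it draws a score with the correct total probability, and then a uniform rank among the examples with that score. It finds the index of this example by binary search, asking how many examples have that score and an index below a given bound. It announces the index, the holder replies with the example, and the others reply with zero.

The $s$ draws are made in parallel, using $O(\lceil s/d\rceil\log n)$ queries. So each of the $O(\lambda^2/\Gamma^2)$ iterations takes $O(\lambda^2/\Gamma^2)$ queries. One more query for each $\mu$ counts the mistakes of $f_\mu$.
\end{proof}

\begin{lemma}\label{lem:coding}
A query to the set of all $d$-hubs of $\N$ can be made in one round trip.
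\end{lemma}

\begin{proof}
We use the multicast theorem of network coding \cite{ACLY,Jaggi}. Suppose an acyclic graph has a source and at most $|\F|$ sinks, each reachable by $d$ arc-disjoint paths. Then a linear code sending one field element per arc delivers a vector in $\F^d$ to all sinks simultaneously, and such a code can be found in polynomial time. Apply this to the timed graph, with each infinite arc replaced by $d$ parallel arcs. This makes the announcement on $\N$.

For the sum we reverse the code, as in \cite{KEHM}. The coefficient of input $i$ in output $i'$ of a sink is the sum, over the paths joining them, of the products of the local coding coefficients. It equals $\mathbf 1[i=i']$. Reversing every arc and keeping the local coefficients does not change these sums. So if each hub feeds its reply into the reversed code on $\N^R$, the center receives their sum. It adds its own reply locally.
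\end{proof}

\begin{algorithm}[ht]
\caption{Agnostic boosting on a $(d,\epsilon)$-adequate schedule}\label{alg:network}
\begin{algorithmic}
\STATE \textbf{All nodes:} Using the shared coins, draw $n$ independent routes from a flow that certifies adequacy, with probabilities proportional to their amounts.
\STATE \textbf{The origin of each route:} Draw an example and send it to a $d$-hub.
\STATE \textbf{Center:} Run Algorithm~\ref{alg:central} on these examples by queries to the $d$-hubs, and return its output.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\N$ be $(d,\epsilon)$-adequate. Given a $\beta$-weak agnostic learner, Algorithm~\ref{alg:network} runs on $\N^{[O(\lambda^4/\Gamma^4)]}$ and, with probability at least $1-\delta$, achieves error at most
\[
\frac{2\,\err_D(H)}{1/2-\beta}+4\epsilon .
\]
It takes polynomial time, apart from calling the weak learner and evaluating its hypotheses.
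\end{theorem}

\begin{proof}
Let the flow have value $\phi$, of which $\phi_v$ starts at $v$. The examples are independent draws from $D'=\sum_v(\phi_v/\phi)D_v$. Since $\phi_v\epsilon/d\le w_v$, we can write $D=(1-\zeta)D'+\zeta D''$ with $\zeta=1-\phi\epsilon/d\le\epsilon$. Lemma~\ref{lem:boost} gives the error bound.

In expectation, at most $n/\phi\le2n\epsilon/d$ of the drawn routes use any one transmission. Let $\kappa=\lceil12n\epsilon/d+2\lambda+1\rceil=O(\lambda^3/\Gamma^2)$. By the Chernoff bound, their congestion exceeds $\kappa$ with probability at most $|\N|2^{-\kappa}\le\delta/2$, and in that case we abort. Otherwise, $(*)$ and integrality give disjoint routes in $\N^{[\kappa]}$ that take every example to some $d$-hub of $\N$. All nodes compute these routes from the shared coins, so they know the indices of the examples they receive. Lemmas~\ref{lem:queries} and~\ref{lem:coding} account for the remaining round trips.
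\end{proof}

\section{A matching lower bound}
We now prove the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There is a class $H^*$ of VC dimension at most $d$, depending only on $d$ and $b$, with the following property. For any weights, any schedule $\N$ and any $\epsilon$ with $b\ge C\lambda$, if some protocol on $\N$ learns $H^*$ to error $\epsilon/10^4$ without noise, then $\N^{[O(b^2)]}$ is $(d,\epsilon)$-adequate.
\end{theorem}

Together, the two theorems show that Algorithm~\ref{alg:network} competes with any fixed schedule in duration, in traffic on each link, and in traffic at each node, all at once.

A concept in $H^*$ is a random-looking function $g$ with a few exceptions. Learning $g$ is cheap, and the expensive part is finding the exceptions. An example can be recognized as an exception only by comparing it with $g$, and a node that sees few packets cannot evaluate $g$.

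\subsection{The hard class}
Let $L=2^{\lfloor b/2\rfloor-1}$ and $X=[L]^2\cup\{\bot\}$. Every concept vanishes at $\bot$, so the example $(\bot,0)$ carries no information. Because $b\ge C\lambda$, the number $L/(10^6b)$ exceeds $3|\N|$, $d/\epsilon$ and $2kd$. If $d<10^8b$, let $H^*$ consist of two concepts that differ at $(1,1)$. For the rest of this subsection assume $d\ge10^8b$, and put
\[
m=\lfloor d/10\rfloor,\qquad q=\lfloor d/(8b)\rfloor .
\]

Consider the following game. Fix a set $A\subseteq[L]$ of size $n\ge1$, a probability $p$ with $1/p\in\{2,\dots,L\}$, and a function $g:[L]^2\to\{0,1\}$. For each $j\in A$, independently draw a uniform $x_j\in[L]$ and a bit $e_j$ with $\Pr[e_j=1]=p$. Alice receives the examples
\[
z_j=\big((j,x_j),\ g(j,x_j)\oplus e_j\big),\qquad j\in A .
\]
Bob receives $g$, talks to Alice, and outputs a classifier $f$. We call $z_j$ an \emph{exception} if $e_j=1$, and say that $f$ \emph{flags} $j$ if $f(j,x_j)\ne g(j,x_j)$. The \emph{advantage} of $f$ is
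\[
\frac1n\sum_{j\in A}\Big(\Pr[f\text{ flags }j\mid e_j=1]-\Pr[f\text{ flags }j\mid e_j=0]\Big).
\]
If $g$ is truly random, Alice must send $\Omega(n)$ bits, however rare the exceptions are and even if Bob sends far more. The proof is in the appendix.

\begin{lemma}\label{lem:game}
Consider a deterministic protocol with a fixed speaking order, in which at most $B$ bits are sent, at most $a$ of them by Alice. For uniformly random $g$, its expected advantage is at most $4\sqrt{a/n}+3\sqrt{2B/L}$.
\end{lemma}

In a class of VC dimension $d$, Bob can simply send the name of $g$. We show that the name is useless when Alice is made of small parts.

\begin{definition}
A \emph{narrow protocol} is a fixed list of at most $L/(10^6b)$ packets, each computed by Alice or by Bob. Each packet of Alice is a fixed function of at most $q$ specified items, where an item is one of her examples or an earlier packet. A fixed set of at most $n/(10^4b)$ of her packets is shown to Bob. His packets and his output are arbitrary functions of $g$ and of the packets shown to him so far.
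\end{definition}

\begin{lemma}\label{lem:narrow}
There is a multiset $\G$ of $2^{\lfloor d/2\rfloor}$ functions such that, for all $A$ and $p$, every narrow protocol has expected advantage at most $0.1$ when $g$ is uniform in $\G$.
\end{lemma}

\begin{proof}
Counting protocols is a known way to get non-explicit network lower bounds \cite{DKO}. Here Bob has too many strategies to count, so we count only those of Alice and let Bob respond optimally.

Fix $A$, $p$ and Alice's side of a narrow protocol. Let $\mathrm{val}(g)\in[0,1]$ be the best advantage Bob can then obtain on $g$. Using a best strategy for each $g$ defines one protocol, in which $a\le n/10^4$ and $B\le L/10^6$. So Lemma~\ref{lem:game} gives $\E\,\mathrm{val}(g)\le0.05$ for uniform $g$. Draw the members of $\G$ independently and uniformly. By Hoeffding's inequality, the average of $\mathrm{val}$ over $\G$ exceeds $0.1$ with probability at most $\exp(-|\G|/200)$.

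The set $A$, the value of $p$ and the length of the list take at most $L+2b$ bits to describe. Each packet takes two bits for its type, at most $qb$ bits to name its items, and at most $b2^{qb}$ bits for its table. The total is at most
\[
L+2b+L(2+qb+b2^{qb})\le2^{(q+2)b}\le2^{d/4}.
\]
Since $2^{2^{d/4}}\exp(-2^{\lfloor d/2\rfloor}/200)<1$, some choice of $\G$ works for all descriptions.
\end{proof}

By averaging, the lemma also covers randomized protocols that are narrow for each value of the coins. Define
\[
H^*=\{g\oplus\mathbf 1_E:\ g\in\G,\ E\subseteq[L]^2,\ |E|\le m\}.
\]
This class shatters any $m$ points of $[L]^2$. On $d+1$ points it has at most $2^{d/2}\sum_{i\le m}\binom{d+1}i\le2^{d/2+0.47(d+1)}<2^{d+1}$ labelings, so its VC dimension is at most $d$. The next lemma says that a learner for $H^*$ must find exceptions.

\begin{lemma}\label{lem:adv}
Let $g\in\G$ and $10^6\le pn\le m/2$. Suppose that, whenever $(z_j)_{j\in A}$ is consistent with $H^*$, a procedure outputs with probability at least $2/3$ a classifier that errs on at most $pn/100$ of these examples. Then its advantage is at least $0.3$.
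\end{lemma}

\begin{proof}
By Chebyshev's inequality, there are more than $m$ exceptions with probability at most $10^{-6}$. So the event $\mathcal E$ of making more than $pn/100$ mistakes has probability at most $1/3+10^{-6}$. For $i\in\{0,1\}$, let $K_i$ count the indices with $e_j=i$. Then $\E K_i\ge pn$ and $\E|K_i-\E K_i|\le\sqrt{\E K_i}\le10^{-3}\E K_i$. The expected number of mistakes on these indices is at most
\[
pn/100+\E[K_i\mathbf 1_{\mathcal E}]\le(0.01+\Pr[\mathcal E]+0.001)\,\E K_i\le0.35\,\E K_i .
\]
Thus $\Pr[\text{mistake on }z_j\mid e_j=i]$ is at most $0.35$ on average over $j$. An exception is flagged exactly when it is classified correctly, and any other example exactly when it is misclassified. The advantage is therefore at least $0.65-0.35$.
\end{proof}

\subsection{From a protocol to a flow}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The plan is to show that every node able to collect $q$ examples is a hub, and that almost all examples can be routed to such nodes.

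Let $V_0$ be the set of nodes with no route to $r$. The output does not depend on their data. Give them the point $(1,1)$ with one common random label, and give all other nodes $(\bot,0)$. The error is then at least $w(V_0)$ with probability at least $1/2$, so $w(V_0)\le\epsilon/10^4$. Every node outside $V_0$ is a $d$-hub of $\N^{[d]}$, so empty routes show that $\N^{[d]}$ is adequate. This settles the case $d<10^8b$. Assume from now on that $d\ge10^8b$.

\medskip\noindent\emph{Step 1: replacing the weights by tokens.}
For each $v\notin V_0\cup\{r\}$, choose a route to $r$ that leaves as late as possible, and keep its first transmission. Call the receiver the parent of $v$. The parent is either $r$ or a node whose chosen route leaves no earlier than this transmission arrives. So the kept transmissions form a tree rooted at $r$ whose upward paths are routes.

List the nodes of the tree in depth-first order, and lay out their weights as consecutive intervals on a line. Cut off $N=\lfloor(1-w(V_0))d/\epsilon\rfloor$ consecutive pieces of length $\epsilon/d$, called \emph{tokens}. Let $w_{v,j}$ be the overlap of node $v$ with token $j$, and call $v$ a member of $j$ if $w_{v,j}>0$. Place token $j$ at the lowest common ancestor $o_j$ of its members. The edge above a subtree lies between $o_j$ and a member of $j$ only if $j$ has members both inside and outside that subtree. A subtree occupies an interval, so this happens for at most two tokens.

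Let $\N'$ consist of $\N^R$ with every transmission doubled, followed by $\N$. Suppose each token $j$ carries an example $z_j$. In the first part of $\N'$, node $o_j$ sends $z_j$ down the tree to the members of $j$. Node $v$ gives $z_j$ probability $w_{v,j}/w_v$ in $D_v$, and puts any remaining probability on $(\bot,0)$. The nodes then run the given protocol. Each token has mass $\epsilon/d$ in $D$. So if the examples are consistent with $H^*$, the output errs on at most $d/10^4\le m/400$ tokens with probability at least $2/3$.

For a set $A$ of tokens, let $\rho(A,v)$ be the largest number of them that can be carried to $v$ along routes of $\N'$ sharing no transmission. This is monotone and subadditive in $A$. We use it through the following observation.
\begin{quote}
$(**)$ Fix the coins, and let all tokens outside $A$ carry $(\bot,0)$. Then what $v$ knows at time $t$ is a function of at most $\rho(A,v)$ specified items. Each item is an example $z_j$ with $j\in A$ or a packet sent before time $t$.
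\end{quote}
Indeed, truncate the timed graph at time $t$, and add a source with one unit arc to $(o_j,0)$ for each $j\in A$. A minimum cut between the source and $(v,t)$ has at most $\rho(A,v)$ arcs. By induction on time, their contents determine everything on the sink side.

\medskip\noindent\emph{Step 2: every set $A$ of at least $m$ tokens has $\rho(A,r)\ge m/(2b)$.}
We may assume $|A|=m$. Give each $j\in A$ the point $(j,1)$ with an independent uniform label. Every such labeling is consistent with $H^*$. By $(**)$, for fixed coins there are at most $2^{b\rho(A,r)}$ possible outputs. Each is within $m/400$ mistakes of at most $2^{0.03m}$ labelings. Hence $2^{b\rho(A,r)+0.03m}\ge\frac23\cdot2^m$, which gives the claim.

\medskip\noindent\emph{Step 3: finding hubs.}
As long as some set $A$ of $q$ remaining tokens has $\rho(A,r)<q/(4b)$, discard it. Fewer than $m$ tokens are discarded. Otherwise, at some point the discarded set would have size between $m$ and $2m$, and subadditivity would contradict Step 2. Let $J$ be the set of remaining tokens, and let
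\[
U=\{r\}\cup\{u:\rho(J,u)\ge q\}.
\]
For $u\in U\setminus\{r\}$, some $q$ tokens of $J$ have disjoint routes to $u$. At least $q/(4b)$ of these tokens also have disjoint routes to $r$. Reversing the latter routes and appending the former gives $q/(4b)=\Omega(d/b^2)$ disjoint routes from $r$ to $u$ in $(\N')^R\N'$. Scale this flow to value $d$ and apply $(*)$. It follows that every node of $U$ is a $d$-hub of $\N^{[O(b^2)]}$.

\medskip\noindent\emph{Step 4: almost all tokens reach $U$.}
Give each token of $J$ a supply of $1$, and each transmission of $\N'$ a capacity of $10^4b$. We claim that a flow of value at least $|J|-m$ reaches $U$.

Suppose not, and let $W$ be the set of timed vertices on the source side of a minimum cut. If $(v,t)\in W$ then all later copies of $v$ lie in $W$, and $W$ contains no copy of a node of $U$. Let $A=\{j\in J:(o_j,0)\in W\}$, let $n=|A|$, and let $F$ be the set of transmissions leaving $W$. The cut has capacity $|J|-n+10^4b|F|<|J|-m$, so
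\[
n>m+10^4b|F| .
\]
Play the game on $A$ with $p=1/\lceil2n/m\rceil$, so that $m/3\le pn\le m/2$. All other tokens carry $(\bot,0)$. List the packets of $\N'$ by sending time. Alice computes those sent from $W$ and shows Bob those in $F$. A timed vertex outside $W$ held no token of $A$ initially, and has received only packets in $F$ and packets sent from outside $W$. So Bob can compute all the other packets, and also the output.

Each packet of Alice is sent by a node $v\notin U$, for which $\rho(A,v)\le\rho(J,v)<q$. By $(**)$, the protocol is narrow for each value of the coins. Lemma~\ref{lem:narrow} bounds its expected advantage by $0.1$, while Lemma~\ref{lem:adv} gives at least $0.3$. This proves the claim.

\medskip\noindent\emph{Step 5: returning to the weights.}
Suppose token $j$ supplies $\phi_j\le1$ in this flow. Beforehand, let each member $v$ send $\phi_jw_{v,j}d/\epsilon$ up the tree to $o_j$. This delivers exactly $\phi_j$ and has congestion at most $2$ in $\N$. The combined flow starts with at most $w_vd/\epsilon$ at each $v$, ends in $U$, and has value at least
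\[
N-2m\ge d/\epsilon-d/10^4-1-d/5\ge(1-\epsilon)d/\epsilon .
\]
By $(*)$ it fits in $\N^{[O(b)]}$ with congestion at most $1$. With Step 3, this shows that $\N^{[O(b^2)]}$ is adequate.
\end{proof}

\section{Time and total communication}
We now turn to a fixed connected undirected network, on which a protocol may decide adaptively when and where to send.

\subsection{Time}
Let each link have a positive integer bandwidth, in packets per step in each direction, and a positive integer delay. Let $\N_t$ be the schedule of all transmissions possible in $t$ steps, and define
\[
\tau(d,\epsilon)=\min\{t:\N_t\text{ is }(d,\epsilon)\text{-adequate}\}.
\]

\begin{theorem}\label{thm:time}
On every network, given a $\beta$-weak agnostic learner, error $2\,\err_D(H)/\Gamma+4\epsilon$ can be achieved with probability $1-\delta$ in $O(\tau(d,\epsilon)\lambda^4/\Gamma^4)$ steps. Every protocol that learns $H^*$ to error $\epsilon/10^4$ without noise needs $\Omega(\tau(d,\epsilon)/b^2)$ steps.
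\end{theorem}

\begin{proof}
Every node is a $d$-hub once $t$ exceeds $d$ plus the sum of all delays. So $|\N_t|\le2^{O(\lambda)}$ for $t\le\tau(d,\epsilon)$. Also $\N_t^R=\N_t$, so $\N_t^{[a]}\subseteq\N_{2at}$. Theorem~\ref{thm:upper} now gives the upper bound.

A protocol that takes $t\le\tau(d,\epsilon)$ steps can be run on $\N_t$ with every transmission doubled, the second packet saying whether the first is in use. By Theorem~\ref{thm:lower} and $(*)$, the schedule $\N_{O(b^2t)}$ is adequate.
\end{proof}

\paragraph{Dividing the nodes in two is not enough.}
Take a hypercube with $d/\epsilon$ nodes of equal weight, and join a center of weight zero to $d$ of them. All bandwidths and delays are $1$. Let $W$ be a set of hypercube nodes and $W^c$ the remaining ones. At least $\min\{|W|,|W^c|\}$ links join $W$ to $W^c$, and at least $d-|W^c|$ join it to the center. So at least $\min\{|W|,d\}$ links leave $W$. If each side of this cut were a single machine, one step would be adequate, and learning would take polylogarithmic time.

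In the actual network, the center is the only $d$-hub as long as $t<d/(1+\log_2(d/\epsilon))$, and it receives at most $dt$ packets. Hence $\tau(d,\epsilon)=\Omega(\min\{d/\lambda,1/\epsilon\})$, and learning takes $\tilde\Omega(\min\{d,1/\epsilon\})$ steps.

\subsection{Total communication}
Here we count the packets sent over all links, in the worst case. Each link carries at most one packet per step in each direction, with delay $1$. Protocols must stop in fewer than $2^b$ steps, since otherwise waiting times could encode any amount of information for free.

For a list $Y$ of nodes, let $\ST(Y)$ be the least number of links in a tree containing $Y$ and $r$. Draw $v_1,v_2,\dots$ independently according to the weights. Let $\sigma(\epsilon)$ be the median of $\ST(v_1,\dots,v_{\lceil1/\epsilon\rceil})$, that is, the least integer that bounds it with probability at least $1/2$.

\begin{theorem}\label{thm:total}
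On every network, given a $\beta$-weak agnostic learner, error $2\,\err_D(H)/\Gamma+7\epsilon$ can be achieved with probability $1-\delta$ using $O(d\,\sigma(\epsilon)\lambda^4/\Gamma^4)$ packets. Every protocol that learns $H^*$ to error $\epsilon/10^4$ without noise needs $\Omega\big(d\,\sigma(\epsilon)/(b^2\log^3k)\big)$ packets.
\end{theorem}

The lower bound starts from a geometric fact, proved in the appendix.

\begin{lemma}\label{lem:groups}
If $\sigma(\epsilon)>0$, there are integers $M,R\ge1$ with $MR=\Omega(\sigma(\epsilon)/\log^3k)$ and sets of nodes $C_1,\dots,C_M$, each of weight at least $\epsilon/10$, such that $\{r\},C_1,\dots,C_M$ are pairwise at distance at least $R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
\emph{Upper bound.} We choose the hubs by sampling, an idea from rent-or-buy network design \cite{GKR}. Write $\sigma=\sigma(\epsilon)$, $t=\lceil1/\epsilon\rceil$ and $\ST_i=\ST(v_1,\dots,v_i)$. The events $\ST_{i-1}\le\sigma<\ST_i$ for $i\le t$ are disjoint and have total probability at most $1/2$. Fix $i\in[t/2,t]$ for which this event has probability at most $\epsilon$.

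Let $Y=(v_1,\dots,v_{i-1})$, and call $v$ \emph{near} if $\ST(Y,v)\le\sigma$. A walk around an optimal tree visits $r,v_1,\dots,v_i$ and has length $2\,\ST_i$. So the distances from each of $v_1,\dots,v_i$ to the closest other point of this list sum to at most $2\,\ST_i$. By symmetry,
\[
\E\sum_{v\text{ near}}w_v\,\dist(v,Y\cup\{r\})\le2\sigma/i\le4\epsilon\sigma .
\]
Condition on $\ST(Y)\le\sigma$, which has probability at least $1/2$, and apply Markov's inequality twice. We obtain a list $Y$ with $\ST(Y)\le\sigma$ for which the displayed sum is at most $16\epsilon\sigma$ and the near nodes have weight at least $1-4\epsilon$. Fix an optimal tree for $Y$. It depends only on the network and the weights.

Draw the $n$ examples of Algorithm~\ref{alg:central} from the near nodes in proportion to their weights, and send each to the tree by a shortest path. The path lengths are independent, are at most $\sigma$, and have mean at most $32\epsilon\sigma$. By the Chernoff bound they sum to $O(n\epsilon\sigma)$ except with probability $\delta/2$, in which case we abort. A query to the nodes of the tree costs at most $2d\sigma$ packets. Lemmas~\ref{lem:boost} and~\ref{lem:queries}, with $\zeta\le4\epsilon$, finish this part.

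\medskip\noindent\emph{Lower bound.} Let the protocol send at most $K$ packets, and take the sets of Lemma~\ref{lem:groups}. It suffices to show $K=\Omega(MRd/b^2)$. For $i\in[M]$ and integers $0\le x<R/2$, consider the cut around $W_{i,x}=\{v:\dist(v,C_i)\le x\}$. It separates $C_i$ from $r$ and from the other sets. There are at least $MR/2$ such cuts, and each link crosses at most two of them. So on any input, a uniformly chosen cut is crossed by at most $4K/(MR)$ packets in expectation.

First suppose $d<10^8b^2$. Let the input $I_\bot$ give $(\bot,0)$ to every node. For $y\in\{0,1\}$, let $I_y$ instead give $((1,1),y)$ to the nodes of $C_1,\dots,C_M$. Fix a cut, and let $I'_y$ agree with $I_y$ inside it and with $I_\bot$ outside. If, for some coins, no packet crosses the cut on $I_\bot$, $I_0$ or $I_1$, then none crosses on $I'_0$ or $I'_1$. The output is then the same on $I'_0$ and $I'_1$, so it fails on one of them. But the protocol succeeds on both with probability at least $1/3$. Hence $3\cdot4K/(MR)\ge1/3$, as required.

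Now suppose $d\ge10^8b^2$. Put $n=\lfloor q/2\rfloor$, $p=1/(2M)$ and $u=\lfloor n/(10^5b)\rfloor=\Omega(d/b^2)$. Assume for contradiction that $K\le MRu/100$. Choose disjoint sets $A_1,\dots,A_M\subseteq[L]$ of size $n$. Draw $g$ from $\G$, and draw the examples of the game on $\bigcup_iA_i$. Each node of $C_i$ gives probability $\epsilon/(10n\,w(C_i))$ to each $z_j$ with $j\in A_i$. All remaining probability, at every node, goes to $(\bot,0)$. Every $z_j$ then has mass $\epsilon/(10n)$, so a successful run errs on at most $n/1000$ of them. The expected number of exceptions is $n/2$. By Lemma~\ref{lem:adv} applied to $\bigcup_iA_i$, the advantage on $A_i$ is at least $0.3$ on average over $i$.

For a cut $W_{i,x}$, play the game on $A_i$. Alice simulates the inside. Bob simulates the outside, generating the other examples from $g$ and his coins. They skip silent steps in the usual way (see, e.g., \cite{PPS}). Each announces the next crossing packet that their side would send if no further crossing packet arrived, with its time and link, or announces that there is none. An announcement takes three packets. Both simulations are correct up to and including the step at which the true next crossing packet is sent. So the earlier announcement is that packet, with ties broken by a fixed order of the directed links.

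They stop after $u+1$ exchanges. If at most $u$ packets cross, Bob returns the output of the center. Otherwise he returns $1-g$, which flags everything. Alice shows $3(u+1)\le n/(10^4b)$ packets, and there are only $n+6(u+1)\le q$ items in all. So this protocol is narrow for each value of the coins.

For a uniformly chosen cut, more than $u$ packets cross with probability at most $4K/(MRu)\le0.04$. Conditioning on $e_j=0$ at most doubles this probability. Flagging everything cannot lower the probability of a flag given $e_j=1$. Hence the expected advantage is at least $0.3-0.08$, contradicting Lemma~\ref{lem:narrow}.
\end{proof}

For a star with equal weights on the leaves, $\sigma(\epsilon)=\Theta(\min\{k,1/\epsilon\})$. So the $kd$ term that \cite{CBC} pays to broadcast hypotheses is necessary when $k\le1/\epsilon$, even though only the center needs the answer. For a $\sqrt k\times\sqrt k$ grid with equal weights, dividing it into about $\min\{k,1/\epsilon\}$ squares gives $\sigma(\epsilon)=\Theta(\min\{k,\sqrt{k/\epsilon}\})$. When $k=1/\epsilon^2$, shipping examples to the center and boosting along a spanning tree each cost about $d/\epsilon^2$ packets, while the optimum is $\tilde\Theta(d/\epsilon^{3/2})$.

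\section{Conclusions}
On every undirected network, moving a sample to the hubs and boosting there is optimal for general VC classes, up to polylogarithmic factors and a constant factor in $\epsilon$. Since the lower bounds hold without noise, error $O(\opt)+\epsilon$ under arbitrary noise costs essentially no more than noise-free learning.

Several questions remain. Our bounds concern the hardest class of a given dimension, and $H^*$ is not explicit. Is there an explicit class with the same property? Networks can simulate circuits \cite{DKO,CLLR}, so this may require new circuit lower bounds. Our algorithm also uses advance knowledge of the topology. Can the hubs and the code be found within the same time bound? Finally, we rely on reversing schedules. What replaces adequacy when a link has very different bandwidths in its two directions?

\begin{thebibliography}{99}\small
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. \emph{IEEE Trans. Inf. Theory}, 2000.
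\bibitem{AB} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem{BBFM} M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. \emph{COLT}, 2012.
\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. \emph{STOC}, 2010.
\bibitem{BLM} S. Ben-David, P. M. Long, and Y. Mansour. Agnostic boosting. \emph{COLT}, 2001.
\bibitem{BKMS} M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Near optimal distributed learning of halfspaces for two parties. \emph{COLT}, 2021.
\bibitem{BCS} M. Bun, M. Carmosino, and J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. \emph{COLT}, 2020.
\bibitem{CLLR} A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra. Tight network topology dependent bounds on rounds of communication. \emph{SODA}, 2017.
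\bibitem{CRR} A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. \emph{FOCS}, 2014.
\bibitem{CBC} S.-T. Chen, M.-F. Balcan, and D. H. Chau. Communication efficient distributed agnostic boosting. \emph{AISTATS}, 2016.
\bibitem{DPSV} H. Daum\'e III, J. M. Phillips, A. Saha, and S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. \emph{ALT}, 2012.
\bibitem{DKO} A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. \emph{PODC}, 2014.
\bibitem{FMM} Y. Filmus, I. Mehalel, and S. Moran. A resilient distributed boosting algorithm. \emph{ICML}, 2022.
\bibitem{FS} Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{GKR} A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. \emph{STOC}, 2003.
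\bibitem{HWZ} B. Haeupler, D. Wajc, and G. Zuzic. Universally-optimal distributed algorithms for known topologies. \emph{STOC}, 2021.
\bibitem{Jaggi} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen. Polynomial time algorithms for multicast network code construction. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Kale} S. Kale. Boosting and hard-core set constructions: a simplified approach. \emph{ECCC}, 2007.
\bibitem{KLMY} D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. \emph{COLT}, 2019.
\bibitem{KEHM} R. Koetter, M. Effros, T. Ho, and M. M\'edard. Network codes as codes on graphs. \emph{CISS}, 2004.
\bibitem{LS} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica}, 1993.
\bibitem{PPS} G. Pandurangan, D. Peleg, and M. Scquizzato. Message lower bounds via efficient network synchronization. \emph{Theor. Comput. Sci.}, 2020.
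\bibitem{SS} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{Spatial} Spatial communication complexity of agnostic halfspace learning. arXiv:2612.31662, 2026.
\bibitem{Tyurin} A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:game}}
\begin{proof}
The idea is that Bob learns little about a typical example, so the transcript says little about the value of $g$ there. It follows that flipping the label of that example hardly changes what Bob sees. We isolate one example with the conditioning of \cite{BBCR}. Information is measured in nats, and $\TV$ denotes total variation distance.

Let $\Pi$ be the transcript and $z=(z_j)_{j\in A}$. Given $g$, the transcript is determined by Alice's bits. So the chain rule gives
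\begin{equation}\label{eq:chain}
\sum_{j\in A}I(z_j;\Pi\mid g,z_{<j})=I(z;\Pi\mid g)\le a .
\end{equation}
Fix $j$, and condition on a value of $Y=(z_{<j},(g(i,\cdot))_{i>j})$. Let $\nu$ be the conditional law of $g$. Under this conditioning, the row $g(j,\cdot)$ is uniform, and $g$, $x_j$, $e_j$ and $z_{>j}$ are independent.

A transcript $\pi$ occurs exactly when $z\in\mathcal A_\pi$ and $g\in\mathcal B_\pi$, for certain sets $\mathcal A_\pi$ and $\mathcal B_\pi$. We consider only transcripts of positive probability. Let $\alpha_\pi(x,y)$ be the probability, over $z_{>j}$, that $z\in\mathcal A_\pi$ when $z_j=((j,x),y)$. Given $e_j=e$, the triple $(x_j,g,\Pi)$ has law
\[
P^e(x,g,\pi)=\frac1L\,\nu(g)\,\mathbf 1[g\in\mathcal B_\pi]\,\alpha_\pi\big(x,g(j,x)\oplus e\big).
\]
This triple determines whether $j$ is flagged, so it suffices to bound $\TV(P^0,P^1)$.

Let $Q$ be the law in which $(g,\Pi)$ has its actual conditional distribution and $x$ is uniform and independent of it. Write $\Delta^2$ for $I(z_j;\Pi\mid g)$ under our conditioning. Then $\Delta^2=(1-p)\RE(P^0\|Q)+p\,\RE(P^1\|Q)$. Since $p\le1/2$, Pinsker's inequality gives
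\begin{equation}\label{eq:close}
\TV(P^0,Q)\le\Delta .
\end{equation}

For a law $\omega$ of $g$, let $\omega(x,y)$ be the probability that $g(j,x)=y$, and let $\mathrm{bias}_\omega(x)=|\omega(x,0)-\omega(x,1)|$. Suppose $\omega\le\nu/\theta$ pointwise. Then row $j$ has relative entropy at most $\ln(1/\theta)$ with respect to the uniform law. Subadditivity of entropy and Pinsker's inequality give $\sum_x\mathrm{bias}_\omega(x)^2\le2\ln(1/\theta)$. We apply this with $\theta=Q(\pi)$ to two laws: $\nu'_\pi=\nu(\cdot\mid\Pi=\pi)$ and $\nu_\pi=\nu(\cdot\mid\mathcal B_\pi)$. The second qualifies because $\nu(\mathcal B_\pi)\ge Q(\pi)$. As $\E_Q\ln(1/Q(\pi))\le B$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:bias}
\E_Q\,\mathrm{bias}_{\nu_\pi}(x)\le\xi\quad\text{and}\quad\E_Q\,\mathrm{bias}_{\nu'_\pi}(x)\le\xi,\qquad\text{where }\xi=\sqrt{2B/L}.
\end{equation}

Grouping the functions $g$ by $y=g(j,x)$ gives
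\[
\TV(P^0,P^1)=\sum_{x,y,\pi}\frac{\nu(\mathcal B_\pi)}L\,\nu_\pi(x,y)\big(\alpha_\pi(x,y)-\alpha_\pi(x,1-y)\big)_+ .
\]
For nonnegative numbers $c,c',\alpha,\alpha'$ with $c+c'=1$, we have
\[
c(\alpha-\alpha')_+\le(c\alpha-c'\alpha')_++2|c-c'|\,c\alpha .
\]
This is immediate if $c'\le c$. Otherwise it follows from $c(\alpha-\alpha')=\frac c{c'}(c\alpha-c'\alpha')+\frac{c'-c}{c'}c\alpha$ and $c'\ge1/2$. Apply it to each summand with $c=\nu_\pi(x,y)$.

Under $P^0$, the triple $(x,y,\pi)$ has probability $\nu(\mathcal B_\pi)\nu_\pi(x,y)\alpha_\pi(x,y)/L$. So the first terms sum to the distance between the laws of $(x,y,\pi)$ and $(x,1-y,\pi)$ under $P^0$. Under $Q$, the same distance equals $\E_Q\,\mathrm{bias}_{\nu'_\pi}(x)$. By \eqref{eq:close} and \eqref{eq:bias}, the first terms thus sum to at most $2\Delta+\xi$. The second terms sum to $2\,\E_{P^0}\,\mathrm{bias}_{\nu_\pi}(x)\le2(\Delta+\xi)$. Hence $\TV(P^0,P^1)\le4\Delta+3\xi$.

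Finally, average over $j$ and over $Y$, which is independent of $e_j$. By \eqref{eq:chain}, the mean of $\Delta^2$ is at most $a/n$, so the mean of $\Delta$ is at most $\sqrt{a/n}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:groups}}
\begin{proof}
Let $\Psi$ be the largest value of $MR$ over all families as in the lemma, or $0$ if there is none. We show that $\sigma(\epsilon)=O(\Psi\log^3k)$. Sample $\lceil1/\epsilon\rceil\le2/\epsilon$ nodes. The nodes farther than $\Psi$ from $r$ have total weight less than $\epsilon/10$, by the definition of $\Psi$ with $M=1$. So with probability at least $4/5$, the whole sample is within distance $\Psi$ of $r$. This settles the case $\Psi=0$, so assume $\Psi\ge1$.

Let $1\le R\le\Psi$, and consider clusters of nodes that are at distance at least $R$ from each other and from $r$. Make each cluster of weight at least $\epsilon/10$ a group. Merge the others greedily into groups of weight between $\epsilon/10$ and $\epsilon/5$, leaving a remainder of weight below $\epsilon/10$. There are at most $\Psi/R$ groups. In each group, and in the remainder, the sample hits at most one cluster in expectation. So it hits at most $\Psi/R+1$ clusters in expectation.

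We use the standard ball-growing decomposition (see \cite{LS}). It partitions the nodes into clusters of diameter at most $4R\log_2k$, with at most $1+\log_2k$ colors, so that clusters of one color are more than $2R$ apart. To form a color, repeatedly take an available node and increase the radius around it in steps of $2R$, until the next step would at most double the number of available nodes inside. Make these nodes a cluster, and postpone the surrounding shell to later colors. Each color covers at least half of the remaining nodes. At most one cluster of each color is closer than $R$ to $r$. So the sample hits $O(\Psi\log k/R)$ clusters in expectation.

Among $r$ and the sampled nodes, join the pairs at distance at most $x$, and let $c_x$ count the components not containing $r$. A minimum spanning tree of these points in the shortest-path metric has length $\sum_{x\ge0}c_x$. For any partition into clusters of diameter at most $x$, the count $c_x$ is at most the number of clusters hit. For $x<4\log_2k$, single nodes as clusters give $\E c_x=O(\Psi)$. For $4\log_2k\le x<\Psi$, the decomposition with $R=\lfloor x/(4\log_2k)\rfloor$ gives $\E c_x=O(\Psi\log^2k/x)$. Also $c_x=0$ for $x\ge k$. Therefore $\E\sum_{x<\Psi}c_x=O(\Psi\log^3k)$.

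When the sample is within distance $\Psi$ of $r$, we have $c_x=0$ for all $x\ge\Psi$. By Markov's inequality, the tree thus has length $O(\Psi\log^3k)$ with probability at least $3/5$.
\end{proof}

\end{document}
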